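# How Many Classes Does a False Discovery Have? The Least Informative Response for the Mean-Variance Index

Claude

*Autonomous unpublished manuscript*

The mean-variance (MV) index screens predictors for a categorical response whose number of classes $R_n$ may diverge. We ask what a continuous predictor that is independent of the response looks like when it passes the screen by chance. This leads to minimizing mutual information at a given value $\omega\in(0,1/6)$ of the index, over all responses, categorical or not. We prove that the minimizing law of conditional rank distributions is unique and consists of a finite number $K(\omega)$ of classes. This number is two for small $\omega$, and is at least a constant times $(1-6\omega)^{-2}$ in general. Suppose next that the largest class probability tends to zero, that the screening threshold $\omega_n$ is constant or tends to zero, and that $R_n\log n=o(n\omega_n^2)$. Then a selected noise predictor asymptotically sorts the $R_n$ classes into the groups of this minimizer.

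KEY WORDS: Chatterjee's correlation; Conditional limit theorem; Feature screening; Rate-distortion function

## 1. INTRODUCTION

Cui, Li, and Zhong (2015) introduced the MV index and the screening procedure MV-SIS, which retains a predictor when its sample index is at least $cn^{-\tau}$. They established sure screening for a response with $O(n^\kappa)$ classes, where $\kappa<1-2\tau$. The sample index is a $k$-sample Cramér–von Mises statistic (Kiefer 1959). Cui and Zhong (2019) derived its null limit laws. Large and moderate deviations of such statistics have been studied for a fixed number of samples (Nikitin 1995; Ermakov 1995). These results concern how often noise is selected. They do not describe what selected noise does to a large number of classes. One might expect each class to be perturbed by its own random amount, which would give a continuum of class distributions.

We show that this expectation is wrong. When the class probabilities are uniformly small and $\kappa<1-2\tau$, the classes of a falsely selected noise predictor collapse into finitely many groups. For $\tau>0$, they form two groups of equal total probability. The cause is an extremal property of the population index: the least informative response with a given MV index has finitely many classes.

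The index is one sixth of the dependence measure $\xi$ of Dette, Siburg, and Stoimenov (2013) and Chatterjee (2021). Sharp comparisons of $\xi$ with other rank measures are now available (e.g., Rockel 2026). To our knowledge, the extremal problem for $\xi$ and mutual information has not been treated.

The closest results come from information theory. Smith (1971) proved that the optimal input of an amplitude-constrained Gaussian channel is finite. Fix (1978), Rose (1994), and Jung et al. (2019) obtained discreteness in rate-distortion and related problems by analyticity in a finite-dimensional action. Our problem is also a rate-distortion problem, but its actions are entire distribution functions, so that argument does not apply directly. We obtain both finiteness and uniqueness from a differential equation shared by all optimal classes.

Our lower bound on the number of classes follows the plan of Wang, Barletta, and Dytso (2025) and Firdaus, Barletta, and Dytso (2026) for the Gaussian channel: prove that the optimizer is very flat, and then use a rank argument. The flatness estimate needs a different proof here, because the mixture components are unknown solutions of a nonlinear system rather than translates of one density.

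Section 2 treats the population problem, and Section 3 treats false discoveries. Extensions and limitations follow in Sections 4 and 5. The Appendix contains the proofs.

## 2. THE LEAST INFORMATIVE RESPONSE

### 2.1 Profiles of Conditional Distribution Functions

Let $X$ have a continuous distribution function $F$, and let $Y$ be any random element. The index is
$$\mathrm{MV}(X|Y)=\int \mathrm{var}\{\mathbb P(X\le x|Y)\}\,dF(x).$$

Let $\mathcal G$ be the set of distribution functions of probability measures on $[0,1]$. It is compact for the $L^2[0,1]$ norm $\|\cdot\|$. Put $\iota(u)=u$. A *profile* is a probability measure $\mu$ on $\mathcal G$ with $\int G\,\mu(dG)=\iota$. Profiles form a compact set under the 2-Wasserstein distance $W$ built on $\|\cdot\|$.

The profile of $(X,Y)$ is the law of the random function $u\mapsto\mathbb P\{F(X)\le u|Y\}$, and every profile arises in this way. For categorical $Y$, its atoms are the classes, after merging those that share a conditional distribution.

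Set $H(G)=\int g\log g$ if $G$ has a density $g$, and $H(G)=\infty$ otherwise. Set $D(G)=\int G(1-G)$. The MV index and the mutual information of $(X,Y)$ are
$$M(\mu)=\int\|G-\iota\|^2d\mu=\frac16-\int D\,d\mu,\qquad I(\mu)=\int H\,d\mu .$$
Define
$$\Psi(\omega)=\min\{I(\mu):M(\mu)\ge\omega\}.\tag{2.1}$$
Both functionals are affine, $M$ is continuous, and $I$ is lower semicontinuous. Hence the minimum is attained, $\Psi$ is convex, and $\Psi(\omega)>\Psi(0)=0$ for $\omega>0$. Cutting $X$ into $R$ equally likely intervals gives $1-6M=1/R$ and $I=\log R$. Thus $\Psi$ is finite on $[0,1/6)$.

### 2.2 Finiteness and the Number of Classes

Problem (2.1) allows a continuum of classes and places no penalty on their number.

**Theorem 2.1.** [Finite Class Property] For every $\omega\in(0,1/6)$, problem (2.1) has exactly one minimizer $\mu_\omega$. It satisfies $M(\mu_\omega)=\omega$ and
$$\mu_\omega=\sum_{i=1}^{K}q_i\delta_{G_i},\qquad q_i>0,\qquad 2\le K=K(\omega)<\infty .$$
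The densities $g_i$ are positive and real analytic. They can be labeled so that every $g_{i+1}/g_i$ is strictly increasing, and then $g_{K+1-i}(u)=g_i(1-u)$ and $q_{K+1-i}=q_i$. For some $\beta>0$,
$$G_i''=2\beta G_i'\Big(\sum_{j}q_jG_jG_j'-G_i\Big),\qquad G_i(0)=0,\quad G_i(1)=1.\tag{2.2}$$

For small $\omega$, let $\nu_\omega$ be the profile with mass $1/2$ at each of the functions $u\pm\sqrt{2\omega}\sin\pi u$.

**Theorem 2.2.** [Number of Classes]

(1) There is $\omega_0>0$ such that $K(\omega)=2$ for $0<\omega<\omega_0$. As $\omega\to0$,
$$\Psi(\omega)=\frac{\pi^2}{2}\omega+\frac{\pi^4}{8}\omega^2+O(\omega^{5/2}),\qquad W(\mu_\omega,\nu_\omega)=o(\sqrt\omega).$$

(2) There is $c>0$ such that $K(\omega)\ge c(1-6\omega)^{-2}$ for all $\omega\in(0,1/6)$. As $\omega\to1/6$,
$$\Psi(\omega)=\log\frac{6}{1-6\omega}-2+O(1-6\omega).$$

About $(1-6\omega)^{-1}$ classes suffice to reach the index value $\omega$. By part (2), reaching it with the least information takes at least a constant times the square of that number.

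## 3. FALSE DISCOVERIES OF MV-SIS

Let $Y$ have $R_n$ classes with probabilities $p_r$, and let $X$ be continuous and independent of $Y$. From a random sample of size $n$, MV-SIS computes
$$\widehat{\mathrm{MV}}=\frac1n\sum_r\sum_{j=1}^n\hat p_r\{\hat F_r(X_j)-\hat F(X_j)\}^2,$$
where $\hat p_r$, $\hat F_r$, and $\hat F$ are the sample class proportions and the within-class and pooled empirical distribution functions. It selects $X$ when $\widehat{\mathrm{MV}}\ge\omega_n$.

Let $Z_j$ be the class of the observation with the $j$th smallest $X$. For each nonempty class, let $\hat G_r\in\mathcal G$ have density $1\{Z_{\lceil nu\rceil}=r\}/\hat p_r$. The *sample profile* $\hat\mu=\sum_r\hat p_r\delta_{\hat G_r}$ records the rank distributions of all classes. We impose two conditions.

(C1) $\max_rp_r\to0$.

(C2) The threshold $\omega_n\in(0,1/6)$ is constant or tends to zero, and $R_n\log n=o(n\omega_n^2)$.

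Both hold under the balance condition of Cui, Li, and Zhong (2015) when $R_n\to\infty$, $R_n=O(n^\kappa)$, $\omega_n=cn^{-\tau}<1/6$, and $\kappa<1-2\tau$.

**Theorem 3.1.** [Spurious Clustering Property] Let $X$ be continuous and independent of $Y$. Under Conditions (C1) and (C2),
$$\log\mathbb P(\widehat{\mathrm{MV}}\ge\omega_n)=-n\Psi(\omega_n)+o(n\omega_n^2).\tag{3.1}$$
For every $\delta>0$, there is $b>0$ such that, for all large $n$,
$$\mathbb P\big\{W(\hat\mu,\mu_{\omega_n})\ge\delta\sqrt{\omega_n}\ \big|\ \widehat{\mathrm{MV}}\ge\omega_n\big\}\le\exp(-bn\omega_n^2).\tag{3.2}$$

The distance from $\mu_{\omega_n}$ to the true profile $\delta_\iota$ is $\sqrt{\omega_n}$, so the error in (3.2) is negligible relative to the spurious signal. With a constant threshold $\omega$, all classes except a set of vanishing total weight gather into exactly $K(\omega)$ ordered groups. With a vanishing threshold, they gather into two groups of equal weight. No such groups exist in the population.

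*Remark.* A first-order analysis cannot detect this split. If $A$ is a bounded random variable with mean zero and variance one, the law of $u+A\sqrt{2\omega}\sin\pi u$ is a profile with index $\omega$ and information $\pi^2\omega/2+O(\omega^2)$. The choice $A=\pm1$ is made by the term of order $\omega^2$, which is why (3.1) is needed to that accuracy.

## 4. SOME EXTENSIONS

### 4.1 Minimum Information Copulas

For continuous $X$, the measure $\xi$ of the dependence of $X$ on $Y$ equals $6\,\mathrm{MV}(X|Y)$. Hence $\Psi(\xi/6)$ is the sharp lower bound on mutual information in terms of $\xi$. Theorem 2.1 identifies all cases of equality. Among copulas of $(X,Y)$ with a given $\xi\in(0,1)$, the minimizers of mutual information are exactly those with density
$$\sum_{i=1}^{K(\xi/6)}g_i(u)\,1\{v\in A_i\},$$
where the sets $A_i$ partition $[0,1]$ and have measures $q_i$. In particular, no minimizer has a continuous density. By contrast, the minimum information copula with a given Spearman correlation is smooth (Meeuwissen and Bedford 1997).

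### 4.2 Discretized Predictors

For a continuous response, Cui, Li, and Zhong (2015) suggested slicing each predictor and exchanging the roles of the two variables. Theorem 3.1 applies when the slices are cut at equally spaced population percentiles. With order $n^{1/5}$ slices and $0<\tau<2/5$, a selected noise predictor divides its slices into two groups, and the response appears to switch between two regimes.

## 5. DISCUSSION

Under the conditions of Theorem 3.1, sharp clustering of classes along a selected predictor can be produced by selection alone. This is an asymptotic statement about a rare event. Among $p$ noise predictors, the expected number selected is $p\exp\{-n\Psi(\omega_n)+o(n\omega_n^2)\}$, whatever their mutual dependence. The event therefore matters when $\log p$ is of order $n\omega_n$, which is beyond the range of the uniform error bound of Cui, Li, and Zhong (2015).

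Several points remain open. We have no quantitative upper bound on $K(\omega)$, so we do not claim that the exponent in Theorem 2.2(2) is exact. We have not computed $\omega_0$, and we have not shown that the growth restriction in (C2) is necessary.

## APPENDIX

The letters $c$ and $C$ denote positive constants that may change between occurrences. They are absolute unless indicated otherwise.

### Proof of Theorem 2.1

Let $\beta>0$ be a subgradient of $\Psi$ at $\omega$. Every profile satisfies
$$I(\mu)\ge\Psi(\omega)+\beta\{M(\mu)-\omega\}.\tag{A.1}$$
Thus a minimizer of (2.1) has $M=\omega$ and minimizes $I-\beta M$. We determine all minimizers of $I-\beta M$.

*Step 1: duality.* We use the standard rate-distortion argument (Berger 1971) with the continuous ranked probability score (Matheson and Winkler 1976),
$$d(u,G)=\int_0^uG^2+\int_u^1(1-G)^2\in[0,1].$$
If $\tilde G$ has density $\tilde g$, Fubini's theorem gives
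$$\int d(u,G)\tilde g(u)\,du=D(\tilde G)+\|G-\tilde G\|^2.\tag{A.2}$$
By compactness, some probability measure $Q$ on $\mathcal G$ maximizes $\int_0^1\log Z$, where $Z(u)=\int e^{-\beta d(u,G)}Q(dG)$. Differentiating toward a point mass gives
$$\int_0^1e^{-\beta d(u,G)}Z(u)^{-1}du\le1\quad\text{for all }G\in\mathcal G.\tag{A.3}$$
The left side has $Q$-average one, so equality holds $Q$-almost everywhere.

Put $\Lambda(G)=H(G)+\beta D(G)+\int\log Z\,dG$. By (A.2), (A.3), and Jensen's inequality, $\Lambda\ge0$. Moreover, $\Lambda(G)=0$ if and only if $G$ has the density
$$g=e^{-\beta d(\cdot,G)}/Z.\tag{A.4}$$
Let $\mathcal S$ be the set of these $G$. Their densities lie between $e^{-\beta}$ and $e^\beta$.

For $Q$-almost every $G$, the right side of (A.4) is the density of some $\tilde G$, and (A.2) gives $\Lambda(\tilde G)=-\beta\|G-\tilde G\|^2$. Hence $G=\tilde G\in\mathcal S$. Averaging (A.4) shows that $Q$ is a profile. For any profile, $I-\beta M$ differs from $\int\Lambda\,d\mu$ by a constant. The minimizers are therefore exactly the profiles carried by $\mathcal S$.

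*Step 2: finiteness.* We have $\partial_ud=2G-1$. Differentiating (A.4) shows that every $G\in\mathcal S$ solves
$$G''=(\psi-2\beta G)G',\qquad \psi(u)=2\beta\int G(u)g(u)\,Q(dG),\tag{A.5}$$
with the same continuous function $\psi$.

Keep $\psi$ fixed, and let $G(u;\alpha)$ solve this equation with $G(0)=0$ and $G'(0)=\alpha>0$. Since $0<G'\le\alpha\exp\int_0^1|\psi|$, the solution exists on $[0,1]$, and $G(1;\alpha)\to0$ as $\alpha\to0$. The equation is polynomial in $(G,G')$, so $\Phi(\alpha)=G(1;\alpha)-1$ is analytic on $(0,\infty)$. It is not identically zero. Distinct members of $\mathcal S$ give distinct zeros of $\Phi$ in $[e^{-\beta},e^\beta]$, so $\mathcal S$ is finite.

Now (A.5) is a finite autonomous polynomial system. Hence $\psi$ and all members of $\mathcal S$ are real analytic.

*Step 3: uniqueness.* Let $P_j(\alpha)=\partial_u^jG(0;\alpha)$. Then $P_0=0$, $P_1=\alpha$, and
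$$P_{j+2}=\sum_{i=0}^j\binom ji\psi^{(j-i)}(0)P_{i+1}-\beta\sum_{i=1}^j\binom{j+1}iP_iP_{j+1-i}.$$
By induction, $P_j$ is a polynomial without constant term and of degree at most $(j+1)/2$. The coefficient $b_k$ of $\alpha^{k+1}$ in $P_{2k+1}$ satisfies
$$b_0=1,\qquad b_k=-\beta\sum_{l=0}^{k-1}\binom{2k}{2l+1}b_lb_{k-1-l}.$$
Thus $(-1)^kb_k>0$, and $P_1,P_3,\dots,P_{2N-1}$ span $\alpha,\dots,\alpha^N$.

Let $g_1,\dots,g_N$ be the densities of the members of $\mathcal S$. A relation $\sum t_ig_i\equiv0$ implies $\sum t_ig_i(0)^l=0$ for $1\le l\le N$. The numbers $g_i(0)$ are distinct and positive, so all $t_i$ vanish. Hence only one profile is carried by $\mathcal S$. It is $Q=\mu_\omega$, and (A.5) becomes (2.2). Since $\omega>0$, it has at least two atoms.

*Step 4: order and symmetry.* Suppose two members of $\mathcal S$ meet at an interior point. Exchange their portions to the right of that point. This preserves the sum of their $\Lambda$ values, so both new functions belong to $\mathcal S$. Uniqueness of solutions of (A.5) then forces the original functions to coincide.

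We may therefore label the atoms so that $G_1>\dots>G_K$ on $(0,1)$. This gives $\{\log(g_{i+1}/g_i)\}'=2\beta(G_i-G_{i+1})>0$. The reflection $G\mapsto1-G(1-\cdot)$ preserves $I$ and $M$ and reverses the order. Symmetry follows from uniqueness. □

### Small values of the index

Write $s_k(u)=\sqrt2\sin k\pi u$, $\phi_k(u)=\sqrt2\cos k\pi u$, and $a_k(G)=\int\phi_k\,dG$. Then $\langle G-\iota,s_k\rangle=a_k/(k\pi)$. Define
$$\varrho_\omega(\mu)^2=\int\min_\pm\|G-\iota\pm\sqrt\omega s_1\|^2d\mu.$$
Moving each $G$ to the nearer atom of $\nu_\omega$ produces weights $1/2\pm\theta$. Since $\mu$ has mean $\iota$, we have $2|\theta|\sqrt\omega\le\varrho_\omega(\mu)$. Therefore
$$W(\mu,\nu_\omega)\le\varrho_\omega(\mu)+\{2\sqrt\omega\,\varrho_\omega(\mu)\}^{1/2}.\tag{A.6}$$

**Lemma A.1.** For all sufficiently small $\omega$ and every profile $\mu$,
$$I(\mu)\ge\frac{\pi^2\omega}2+\frac{\pi^4\omega^2}8+\Big(\frac{\pi^2}2+\frac{\pi^4\omega}4\Big)\{M(\mu)-\omega\}+c\,\omega\varrho_\omega(\mu)^2-C\omega^{5/2}.$$

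*Proof.* Put $J(G)=H(G)-\frac{\pi^2}2\|G-\iota\|^2$. The inequality $J\ge0$ is a known transport inequality (cf. Otto and Villani 2000). We prove it together with its equality case.

Let $G=\iota+v$ minimize $J$ on the compact set $\mathcal G$. By convexity of the squared norm, $G$ also minimizes $H(\cdot)-\pi^2\langle v,\cdot\rangle$. Hence $g(u)\propto\exp(\pi^2\int_u^1v)$, so
$$v''=-\pi^2v(1+v'),\qquad v(0)=v(1)=0.\tag{A.7}$$
Multiplying by $v$ and integrating gives $\int v'^2=\pi^2\int v^2$. By the equality case of Wirtinger's inequality, $v$ is a multiple of $s_1$, and (A.7) then forces $v=0$. Thus $J$ is bounded away from zero outside any neighborhood of $\iota$.

Write $a=a_1$, $b=a_2$, $\rho^2=\sum_{k\ge3}a_k^2/k^2$, and $\epsilon^4=a^4+b^2+\rho^2$. Near $\iota$, apply the variational inequality $H(G)\ge\int\varphi\,dG-\log\int e^\varphi$ to
$$\varphi=a\phi_1+t\phi_2+\chi,\qquad t=b-\frac{a^2}{2\sqrt2},\qquad \chi=2\sum_{k\ge3}\frac{a_k\phi_k}{k^2}.$$
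Here $\|\chi\|_\infty\le C\rho$, $\|\chi\|^2\le4\rho^2/9$, and $\int\chi\,dG=2\rho^2$. Since $\phi_1^2=1+\phi_2/\sqrt2$, the cumulant expansion gives
$$\log\int e^\varphi=\frac{a^2+t^2+\|\chi\|^2}2+\frac{a^2t}{2\sqrt2}-\frac{a^4}{16}+O(\epsilon^5).$$
Using $\pi^2\|G-\iota\|^2=a^2+b^2/4+\rho^2$, we obtain
$$J(G)\ge\mathcal Q(a^2,b,\rho)-C\epsilon^5,\qquad \mathcal Q(z,b,\rho)=\frac{z^2}8-\frac{zb}{2\sqrt2}+\frac{3b^2}8+\rho^2.$$
The form $\mathcal Q$ is positive definite.

Put $m=\pi^2\omega$ and $V=(a^2-m)^2+b^2+\rho^2$. We claim that, for small $m$ and all $G$,
$$J(G)-\frac{m\pi^2}4\|G-\iota\|^2+\frac{mb}{2\sqrt2}+\frac{m^2}8\ge cV-Cm^{5/2}.$$
Near $\iota$, the left side is at least $\mathcal Q(a^2-m,b,\rho)-mV-C\epsilon^5$, and $\epsilon^5\le C(V^{5/4}+m^{5/2})$. This proves the claim in a small fixed neighborhood of $\iota$. Outside it, $J\ge c$, the other terms on the left are $O(m)$, and $V$ is bounded. The claim follows.

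Finally, $V\ge m\pi^2\min_\pm\|G-\iota\pm\sqrt\omega s_1\|^2$ and $\int b\,d\mu=0$. Integration against $\mu$ proves the lemma. □

### Proof of Theorem 2.2(1)

The atoms of $\nu_\omega$ have densities $1\pm\pi\sqrt\omega\phi_1$. Hence $I(\nu_\omega)=\pi^2\omega/2+\pi^4\omega^2/8+O(\omega^3)$. Lemma A.1 now gives the expansion of $\Psi$ and the bound $\varrho_\omega(\mu_\omega)^2=O(\omega^{3/2})$. The statement about $W$ follows from (A.6).

Let $\omega\to0$. By convexity of $\Psi$, $\beta\to\pi^2/2$. The atoms have uniformly bounded densities and $M(\mu_\omega)\to0$, so $\psi\to\pi^2\iota$ uniformly. Consequently, $\Phi$ converges uniformly on a complex neighborhood of $[e^{-5},e^5]$ to the function $\Phi_0(\alpha)=v(1)$, where
$$v''=-\pi^2v(1+v'),\qquad v(0)=0,\quad v'(0)=\alpha-1.$$
By the argument after (A.7), the only positive zero of $\Phi_0$ is $\alpha=1$.

Expand $\pi v(t/\pi)=\sum_k(\alpha-1)^ky_k(t)$. Then $y_1=\sin t$, $y_2=\frac16\sin2t-\frac13\sin t$, and $y_3''+y_3=-(y_1y_2)'$. Thus
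$$y_3(\pi)=\int_0^\pi y_1y_2\cos t\,dt=\frac\pi{24},$$
and the zero has order three. By Hurwitz's theorem, for small $\omega$ the function $\Phi$ has at most three zeros in $[e^{-5},e^5]$, counted with multiplicity.

If $\mathcal S$ had three members, these zeros would be simple, and $\Phi'<0$ at one of them. At that zero, the Jacobi field $\partial_\alpha G(u;\alpha)$ starts from zero with slope one and is negative at $u=1$. It therefore vanishes inside $(0,1)$.

However, (A.5) is the Euler equation of $\Lambda$, whose integrand has second derivative $1/g>0$ with respect to $g$. Under this strict Legendre condition, a weak local minimizer has no interior conjugate point (Jacobi's necessary condition; Gelfand and Fomin 1963, chap. 5). This contradiction proves $K=2$. □

### Large values of the index

Since $g_i\le e^\beta$, we have $1/6-\omega\ge e^{-\beta}/6$. Thus $L:=\beta\to\infty$ as $\omega\to1/6$, and it suffices to treat large $L$. On $[0,L]$, define
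$$F_i(x)=G_i(x/L),\quad f_i=F_i',\quad w_i=Lq_i,\quad e_i=f_i-F_i(1-F_i).$$
Then $\sum w_if_i=1$. Let $y_i$ be the median of $F_i$. Put $h(x)=1-\log\{LZ(x/L)\}$ on $[0,L]$, and $h=-1$ elsewhere. Equation (A.4) reads
$$f_i=e^{h-1-d_i},\qquad d_i(x)=\int_0^xF_i^2+\int_x^L(1-F_i)^2.$$
On $[0,L]$, we have $h'=-\sum w_if_i(1-2F_i)$. So $|h'|\le1$ there, and $h_0:=\sum w_ie_i$ differs from $h$ by a constant there.

Let $\sigma(x)=(1+e^{-x})^{-1}$ and $\ell=\sigma'$. Direct integration gives $\int_{-\infty}^x\sigma^2+\int_x^\infty(1-\sigma)^2=-1-\log\ell(x)$. Apply (A.3) to the member of $\mathcal G$ that equals $\sigma(Lu-y)$ on $[0,1)$. This yields
$$\int_0^Le^{h(x)}\ell(x-y)\,dx\le1\quad(y\in\mathbb R),\qquad\text{and hence}\qquad h*\ell\le0.\tag{A.8}$$
Since $\int f_i\log\{F_i(1-F_i)\}=-2$, identity (A.2) gives
$$E_i:=\int_0^Lhf_i=\int_0^L\Big\{f_i\log\frac{f_i}{F_i(1-F_i)}-e_i\Big\}\ge\int_0^L\big\{\sqrt{f_i}-\sqrt{F_i(1-F_i)}\big\}^2.\tag{A.9}$$
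Write $h^*=|h|+e^{-|\cdot|}*|h|$ and $\mathcal E(a)=\sum w_if_i(a)E_i\ge0$.

**Lemma A.2.** The following bounds hold on $[0,L]$.

(1) $|h|\le C$ and $ce^{-|x-y_i|}\le f_i(x)\le Ce^{-|x-y_i|}$. The weights $w_i$ with $y_i$ in any unit interval sum to at most $C$.

(2) $|e_i|\le Ch^*f_i$, and hence $|h_0|\le Ch^*$.

(3) $\int_{a-1}^{a+1}h^2\le C\mathcal E(a)$ for $2\le a\le L-2$.

*Proof.* (1) From (A.8) and $|h'|\le1$, we get $h\le C$. Then (A.9) gives $\int F_i(1-F_i)\le C$. So $F_i$ is within $C$ of $1_{[y_i,L]}$ in $L^1$, and $d_i(x)=|x-y_i|+O(1)$. This proves the upper bound on $f_i$.

At least half of the mass of $f_i$ is therefore within $C$ of $y_i$. Together with $\sum w_if_i=1$, this bounds the weights. It follows that $1=\sum w_if_i\le Ce^h$, which gives the lower bounds.

(2) The function $k_i=e^{-h}f_i$ satisfies $k_i'=(1-2F_i)k_i$. Hence
$$e_i(x)=(f_i-k_i)(x)+k_i(0)+\int_0^x(1-2F_i)(k_i-f_i).$$
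We have $|k_i-f_i|\le C|h|f_i$. For $s\le x\le y_i$, we also have $f_i(s)\le Ce^{s-x}f_i(x)$. Since $e^{-x}\le h^*(x)$, the claim follows for $x\le y_i$. For $x\ge y_i$, integrate from $L$ instead.

(3) By (1), the classes with $|y_i-a|\le C$ carry at least half of $\sum w_if_i(a)$. For these classes and $|x-a|\le1$, the numbers $f_i(x)$, $F_i(x)$, and $1-F_i(x)$ are bounded below. Substituting $F_i(1-F_i)=f_i-e_i$ into $d_i$ gives
$$h(x)=\log\frac{f_i(x)}{F_i(x)\{1-F_i(x)\}}-\int_0^x\frac{F_i}{1-F_i}e_i-\int_x^L\frac{1-F_i}{F_i}e_i.$$
Thus $|h(x)|\le C\{|e_i(x)|+\|e_i\|_1\}$. By (A.9) and the Cauchy–Schwarz inequality, $\|e_i\|_2^2+\|e_i\|_1^2\le CE_i$. Square the bound on $h$, integrate, and average over these classes. □

We next compare the optimizer with a continuum of logistic classes. For $a,x\in[0,L]$ and $t=x-a$, set
$$\Delta(a,x)=\sum_iw_iF_i(a)\{1-F_i(x)\}-\frac t{e^t-1}.$$
The subtracted term equals $\int\sigma(a-y)\{1-\sigma(x-y)\}dy$. Therefore
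$$-\partial_a\partial_x\Delta=\sum_iw_if_i(a)f_i(x)-(\ell*\ell)(t).\tag{A.10}$$
In the next two lemmas, a bar denotes the average over the segment between $a$ and $x$.

**Lemma A.3.** We have $|\Delta|\le C\overline{h^*}$ and, for $t\ne0$,
$$\Big|\partial_x\Delta+1\{|t|\le1\}\frac{h(x)-\bar h}t\Big|\le Ce^{-|t|/2}\{h^*(x)+\overline{h^*}\}.$$

*Proof.* Since $\sum w_iF_i(x)=x$, the function $\Delta$ is symmetric. With the reflection symmetry in Theorem 2.1, this gives $\Delta(a,x)=\Delta(L-a,L-x)$. Also $h(x)=h(L-x)$, so we may assume $t>0$. Put
$$B_i(x)=e^tF_i(a)\{1-F_i(x)\}-F_i(x)\{1-F_i(a)\}.$$
Then $B:=\sum w_iB_i=(e^t-1)\Delta$, $B_i(a)=0$, and
$$B_i'=(1-F_i)B_i-\gamma_ie_i,\qquad\gamma_i(x)=1+(e^{x-a}-1)F_i(a).$$
For $a\le s\le x$, Lemma A.2(1) gives
$$\gamma_i(s)f_i(s)\exp\int_s^x(1-F_i)\le Ce^{-\mathrm{dist}(y_i,[a,x])}.$$
Indeed, if $y_i\le a$, then $\gamma_i(s)\le e^{s-a}$ and the exponential is bounded. If $y_i>a$, then $\gamma_i(s)f_i(s)\le Ce^{s\wedge y_i-y_i}$ and the exponential is at most $Ce^{x\wedge y_i-s\wedge y_i}$.

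Solve the linear equation for $B_i$, use Lemma A.2(2), and sum over $i$. The result is
$$\sum w_i|B_i|\le Ct(1+t)\overline{h^*},\qquad|B'|\le C(1+t)\{h^*(x)+t\overline{h^*}\}.$$
This proves the bound on $\Delta$, and the bound on $\partial_x\Delta$ for $t>1$.

For $t\le1$, we have $\gamma_i=1+O(t)$. Thus
$$B'=-h_0(x)+O\big(t\{h^*(x)+\overline{h^*}\}\big),\qquad B=-t\,\overline{h_0}+O(t^2\overline{h^*}).$$
Substitute these into $\partial_x\Delta=B'/(e^t-1)-Be^t/(e^t-1)^2$, and recall that $h_0-h$ is constant. □

**Lemma A.4.** We have $\int_0^Lh^*\le C$, and $h^*\le Ce^{-cL}$ on $[L/4,3L/4]$.

*Proof.* We use an exponential weight in the manner of Agmon (1982). For $0<\epsilon\le1/4$, put
$$\zeta(x)=\frac{\cosh(\epsilon L/2)}{\cosh\{\epsilon(x-L/2)\}},\qquad N=\int_{\mathbb R}\zeta h^2<\infty.$$
Then $\zeta(0)=\zeta(L)=1$, $|\zeta'|\le\epsilon\zeta$, and $|\zeta''|\le\epsilon^2\zeta$. The weight is within a factor two of $e^{\epsilon\min(x,L-x)}$, and $\int\zeta(h^*)^2\le CN$.

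By (A.8), $h*\ell*\ell\le0$. Combining this with (A.10) gives
$$\mathcal E(a)\le-\int_0^Lh(x)\,\partial_a\partial_x\Delta\,dx+Ce^{-\min(a,L-a)/2}.$$
Multiply by $\zeta(a)-1\ge0$ and integrate by parts over $[0,L]$. On the left, apply Lemma A.2(3) wherever $\zeta\ge2$. The remaining part of $N$ is bounded by a constant $C_\epsilon$. Therefore
$$cN\le C_\epsilon+\int_0^L\!\!\int_0^L\zeta'(a)h(x)\,\partial_x\Delta\,da\,dx,\tag{A.11}$$
where $c$ does not depend on $\epsilon$.

For $0\le\theta\le1$, we have $\zeta(x-t)\le e^{\epsilon|t|}\{\zeta(x)\zeta(x-\theta t)\}^{1/2}$. By the Cauchy–Schwarz inequality, the remainder in Lemma A.3 contributes at most $C\epsilon N$ to (A.11).

In the singular term, replacing $\zeta'(a)$ by $\zeta'(x)$ also costs at most $C\epsilon N$. Points $x$ within one of an endpoint contribute $O(1)$, because $h$ is Lipschitz on $[0,L]$. What remains is $-\int_1^{L-1}\zeta'h\,\mathcal Th$, where
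$$\mathcal Tv(x)=\int_{-1}^1\frac1t\Big\{v(x)-\int_0^1v(x-\theta t)\,d\theta\Big\}dt.$$
This operator has Fourier multiplier $2\mathrm i\int_0^k(1-\cos z)z^{-2}dz$, whose modulus is at most $\pi$. Also, $\mathcal Tv(x)$ depends only on $v$ on $[x-1,x+1]$. Applying the $L^2$ bound on successive unit intervals shows that the remaining term is at most $C\epsilon N$.

Hence $cN\le C_\epsilon+C\epsilon N$. A small fixed $\epsilon$ gives $N\le C$. The first assertion follows by the Cauchy–Schwarz inequality. For the second, $h$ is Lipschitz and exponentially small in $L^2[L/8,7L/8]$, so it is uniformly exponentially small there. It is bounded elsewhere, which gives the bound on $h^*$. □

### Proof of Theorem 2.2(2)

By Lemmas A.2 and A.4,
$$\frac16-\omega=\frac1{L^2}\int_0^L(1-h_0)=\frac1L+O(L^{-2}),$$
$$\Psi(\omega)=\log L-2+\frac1L\int_0^L(h+h_0)=\log L-2+O(L^{-1}).$$
This proves the expansion of $\Psi$. It remains to show that $K\ge cL^2$.

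In the span of the first $K+1$ Dirichlet sine functions on $[L/4,3L/4]$, choose $v$ with $\|v\|_2=1$ that is orthogonal to $f_1,\dots,f_K$. Extend it by zero. Then $\|v'\|_2\le\Omega:=2\pi(K+1)/L$.

The Fourier transform of $\ell$ is $\pi k/\sinh\pi k\ge e^{-\pi|k|}$. Jensen's inequality, (A.10), and Lemmas A.3 and A.4 yield
$$e^{-2\pi\Omega}\le\iint v(a)v(x)(\ell*\ell)(x-a)=\iint v'(a)v'(x)\Delta(a,x)\le CLe^{-cL}\Omega^2.$$
For large $L$, this forces $\Omega\ge cL$, and so $K\ge cL^2$. For $\omega$ bounded away from $1/6$, the asserted bound follows from $K\ge2$ after decreasing $c$. □

### The sample index

Under independence, $Z_1,\dots,Z_n$ are independent with common law $p=(p_r)$. Each $\hat G_r$ is piecewise linear, and exact integration gives
$$\widehat{\mathrm{MV}}=M(\hat\mu)+\frac{\hat R-1}{6n^2},\tag{A.12}$$
where $\hat R$ is the number of nonempty classes.

The next lemma combines the entropy approach to conditioning (Csiszár 1984) with a low-complexity partition, as in nonlinear large deviations (Chatterjee and Dembo 2016).

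**Lemma A.5.** Let $\varrho\ge0$ be 1-Lipschitz for $W$. Suppose that every profile satisfies
$$I(\mu)\ge\gamma+\beta\{M(\mu)-\omega\}+\epsilon\varrho(\mu)^2,$$
where $0<\beta\le\bar\beta$ and $0\le\epsilon\le1$. Then, for any class probabilities, $n\ge2$, and $\delta\ge0$,
$$\mathbb P\{\widehat{\mathrm{MV}}\ge\omega,\ \varrho(\hat\mu)\ge\delta\}\le\exp\{-n\gamma-n\epsilon\delta^2/2+C_{\bar\beta}R_n\log n\}.$$

*Proof.* Write $R=R_n$ and $m=\lceil12(\bar\beta+1)\rceil$. Partition the event according to the class counts and the integers $\lfloor na_k(\hat G_r)\rfloor$ for $k\le m$. There are at most $(5n)^{(m+1)R}$ cells. Fix a cell $A$ of positive probability, and write $E_A$ for expectation given $A$. Sums over $r$ will run over its nonempty classes.

Let $\bar p_j$ be the law of $Z_j$ given $A$. Let $\tilde p_j$ be its law given $A$ and $Z_1,\dots,Z_{j-1}$. Put
$$\bar g_r(u)=\bar p_{\lceil nu\rceil}(r)/\hat p_r,\qquad\tilde g_r(u)=\tilde p_{\lceil nu\rceil}(r)/\hat p_r,$$
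and let $\bar G_r$ and $\tilde G_r$ be their integrals from zero. Then $\bar G_r=E_A\hat G_r$, and $\bar\mu=\sum\hat p_r\delta_{\bar G_r}$ is a profile. The chain rule for relative entropy gives
$$-\frac1n\log\mathbb P(A)=I(\bar\mu)+\mathrm{KL}(\hat p\,\|\,p)+\mathcal H,\qquad\mathcal H=\frac1n\sum_jE_A\mathrm{KL}(\tilde p_j\|\bar p_j).\tag{A.13}$$

We bound $V=\sum\hat p_rE_A\|\hat G_r-\bar G_r\|^2$ in terms of $\mathcal H$. Orthogonality of martingale differences gives, for every $u$,
$$\sum_r\hat p_rE_A\{\hat G_r(u)-\tilde G_r(u)\}^2\le R/n.$$
By separating the cases $|\tilde G_r(1)-1|\le1$ and $|\tilde G_r(1)-1|>1$, we get
$$\|\tilde g_r-\bar g_r\|_1^2\le6\int(\sqrt{\tilde g_r}-\sqrt{\bar g_r})^2+9\{\tilde G_r(1)-1\}^2.$$
Relative entropy dominates squared Hellinger distance, so
$$\sum_r\hat p_rE_A\|\tilde g_r-\bar g_r\|_1^2\le6\mathcal H+9R/n.$$

The $k$th sine coefficient of $\tilde G_r-\bar G_r$ has modulus at most $2\sqrt2\|\tilde g_r-\bar g_r\|_1/(k\pi)$. Its projection on $\{s_k:k>m\}$ therefore has squared norm at most $\|\tilde g_r-\bar g_r\|_1^2/m$. By the definition of the cell, the projection of $\hat G_r-\bar G_r$ on $\{s_k:k\le m\}$ has squared norm at most $n^{-2}$. Together, these bounds give
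$$V\le\frac1{n^2}+\frac{2R}n+\frac2m\Big(6\mathcal H+\frac{9R}n\Big),\qquad\text{so}\qquad\mathcal H\ge(\beta+1)V-\frac{2mR}n.$$

By (A.12), $M(\bar\mu)+V=E_AM(\hat\mu)\ge\omega-R/n^2$. Also $\delta^2\le E_A\varrho(\hat\mu)^2\le2\varrho(\bar\mu)^2+2V$. Applying the hypothesis to $\bar\mu$ in (A.13) gives
$$-\frac1n\log\mathbb P(A)\ge\gamma+\frac{\epsilon\delta^2}2-\frac{C_{\bar\beta}R}n.$$
Summation over the cells completes the proof. □

### Proof of Theorem 3.1

*Upper bounds.* Suppose first that $\omega_n=\omega$ is constant. By compactness and the uniqueness of the minimizer of $I-\beta M$, the gap in (A.1) is bounded away from zero on $\{W(\mu,\mu_\omega)\ge\eta\}$, for each $\eta>0$. So Lemma A.5 applies with $\gamma=\Psi(\omega)$, $\varrho=\{W(\cdot,\mu_\omega)-\eta\}_+$, and some fixed $\epsilon>0$.

Suppose instead that $\omega=\omega_n\to0$. By Lemma A.1, Lemma A.5 applies with $\gamma=\Psi(\omega)-C\omega^{5/2}$, $\varrho=\varrho_\omega$, and $\epsilon=c\omega$. By (A.6) and Theorem 2.2(1), the event $W(\hat\mu,\mu_\omega)\ge\delta\sqrt\omega$ implies $\varrho_\omega(\hat\mu)\ge c_\delta\sqrt\omega$ for large $n$.

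In both cases, (C2) gives the upper bound in (3.1). It also gives
$$\mathbb P\{\widehat{\mathrm{MV}}\ge\omega,\ W(\hat\mu,\mu_\omega)\ge\delta\sqrt\omega\}\le\exp\{-n\Psi(\omega)-2bn\omega^2\}$$
for some $b>0$ and all large $n$. Thus only the lower bound in (3.1) remains. By (A.12) and Jensen's inequality, $\widehat{\mathrm{MV}}$ is at least the value of $M$ for any sample profile obtained by merging classes.

*Lower bound for a constant threshold.* Take $\omega'\in(\omega,1/6)$, and write $\mu_{\omega'}=\sum q_i\delta_{G_i}$. By (C1), the classes can be merged into groups whose probabilities tend to the $q_i$.

Change the measure so that the group labels are independent and label $j$ equals $i$ with probability $q_ig_i(j/n)$. By the law of large numbers, the value of $M$ for the merged sample profile tends to $\omega'$. The log likelihood ratio divided by $n$ tends to $\Psi(\omega')$. Hence
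$$\liminf_n n^{-1}\log\mathbb P(\widehat{\mathrm{MV}}\ge\omega)\ge-\Psi(\omega').$$
Let $\omega'\downarrow\omega$ and use the continuity of $\Psi$.

*Lower bound for a vanishing threshold.* Merge the classes into two groups, the first having probability $t\to1/2$. Let $T_j$ indicate that $Z_j$ is in the first group. Put
$$\hat t=\frac1n\sum_jT_j,\quad s^2=t(1-t),\quad c_j=n\int_{(j-1)/n}^{j/n}\phi_1,\quad S=\frac1s\sum_jc_jT_j.$$
Keeping only the first sine coefficient gives, for $0<\hat t<1$,
$$\widehat{\mathrm{MV}}\ge\frac{s^2S^2}{\pi^2n^2\,\hat t(1-\hat t)}.\tag{A.14}$$

The odd power sums of the $c_j$ vanish, while $\sum c_j^2=n+O(1)$ and $\sum c_j^4=3n/2+O(1)$. The fourth cumulant of $T_j/s$ tends to $-2$. For $z=O(\sqrt\omega)$, it follows that
$$\lambda(z):=\log Ee^{zS}=n\{z^2/2-z^4/8+o(\omega^2)\},\qquad\lambda'(z)=n\{z+O(\omega^{3/2})\}.$$
Fix $\eta>0$, put $a=\pi\{\omega(1+\eta\omega)\}^{1/2}$, and choose $z$ with $\lambda'(z)=na$. Then $z=a+O(\omega^{3/2})$, and
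$$zna-\lambda(z)=n\{a^2/2+a^4/8+o(\omega^2)\}=n\Psi(\omega)+\{\pi^2\eta/2+o(1)\}n\omega^2.$$

Under the measure tilted by $e^{zS-\lambda(z)}$, the $T_j$ remain independent, and $S$ has mean $na$ and variance of order $n$. By the Berry–Esseen theorem, $0\le S-na\le C$ with probability at least $n^{-1/2}$, for a sufficiently large $C$.

The tilted mean of $\hat t$ is $t+O(\omega)$, because $\sum c_j=0$. By Hoeffding's inequality and (C2), $\hat t=t+O(\omega)$ except with probability $o(n^{-1/2})$. Since $t\to1/2$, this implies $\hat t(1-\hat t)=s^2\{1+o(\omega)\}$.

On the intersection of the two events, (A.14) gives $\widehat{\mathrm{MV}}\ge\omega$ for large $n$. Undoing the tilt yields
$$\mathbb P(\widehat{\mathrm{MV}}\ge\omega)\ge\tfrac12n^{-1/2}\exp\{-zna+\lambda(z)-Cz\}.$$
Since $\log n=o(n\omega^2)$ and $\eta$ is arbitrary, the lower bound follows. □
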